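# Highlights

Claude

*Autonomous unpublished manuscript*

- A formula for the best convergence factor that pointwise variable preconditioning can guarantee, uniformly in the trial space, for a given strongly monotone Lipschitz law
- A globally convergent iteration with averaged secant preconditioners that attains it
- The exact worst-case gain of variable over constant coefficients
- A sharp lower bound on homogeneous elasto-plastic bodies in 3D, covering Newton's method with line search

# The optimal convergence factor of pointwise variable preconditioning for nonsmooth elliptic operators, with applications to elasto-plasticity

## Abstract

We consider equations in divergence form with a strongly monotone, Lipschitz continuous constitutive law. We study iterations that solve one linear problem per step, with coefficients computed pointwise from earlier strains. The Newton, Kačanov and quasi-Newton/variable preconditioning (QNVP) methods are of this type. For every such law we determine the smallest convergence factor that can be guaranteed uniformly over all closed spaces of strain fields. It is given by a minimax formula in the secants of the law. It is attained from any initial guess, without smoothness or a potential, by a splitting iteration whose coefficient is a running average of secant preconditioners.

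For von Mises plasticity with hardening parameter $\alpha$, the factor is $q=(1-\sqrt{1-\alpha})/(1+\sqrt{1-\alpha})$, and variable coefficients gain nothing in the worst case. Here we also realize the lower bound on homogeneous polyhedral bodies, which depend on the number $n$ of steps. The relative error after $n$ steps from zero is at least $2q^n/(1+q^{2n})$, up to any prescribed tolerance, in the continuous problem and on all sufficiently fine meshes. This sharp bound holds under explicit boundedness conditions and conditions at zero strain, which Newton's method with line search and QNVP satisfy.

**Keywords:** nonlinear operator equation, non-smoothness, variable preconditioning, optimal convergence factor, elasto-plasticity

**MSC:** 35J60, 47J25, 65J15, 65N12, 65Y20, 74C05

## 1. Introduction

We ask how many linear solves are needed for a nonlinear elliptic equation

$$F(u^*)=0,\qquad \langle F(u),v\rangle=\int_\Omega T(\varepsilon(u))\cdot\varepsilon(v)-\ell(v). \tag{1.1}$$

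Here $\varepsilon(u)$ is a strain or a gradient, and the law $T$ is monotone but possibly nonsmooth. The standard iterations replace $T$ in each step by an affine law, determined at each material point by the strains computed there so far. Newton's method uses the tangent, and Kačanov's method uses a secant modulus. The QNVP method of Karátson and Faragó [2] uses a simpler coefficient that is spectrally equivalent to the tangent.

Karátson, Sysala and Béreš [1] extended QNVP to nonsmooth operators. For unregularized elasto-plasticity they proved local linear convergence, under a restriction on the hardening parameter or an extra assumption at the solution. In one of their tests, a fixed preconditioner needs 115 steps, a variable one 49 and Newton's method 7. Yet their guarantees are no better for the variable preconditioner than for the fixed one. This raises the question behind the whole approach: *how much can be gained, independently of the mesh, by varying the preconditioner?*

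The known results concern particular methods. Global estimates for Newton and Kačanov iterations are governed by the ellipticity ratio $\kappa$ [3]. Proofs of superlinear convergence in function spaces are obstructed by a norm gap [4,5]. For potential laws, Peaceman–Rachford splitting [6] in a fixed metric has the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which is tight for that method [7]; see [8] for recent refinements. In mechanics this splitting appears as the Eyre–Milton and LATIN schemes [9,10], and adaptive reference materials are studied in [11]. Variable-metric theory typically requires the metric to settle down [12]. Conjugate gradients can lose their square-root acceleration altogether when the preconditioner varies [13].

Our first aim is to answer the question for every strongly monotone Lipschitz law. In Section 2 we define a number $\rho_{\rm var}\in[0,1)$ from the secants of $T$ and prove two results:

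- An explicit iteration converges globally with factor $\rho_{\rm var}$. The secant preconditioners that it averages may change arbitrarily from step to step (Theorem 1).
- No pointwise method has a smaller factor uniformly over all closed spaces of strain fields (Theorem 2).

Interchanging a supremum and a minimum in the formula gives the optimal factor $\rho_{\rm con}$ for constant coefficients.

Our second aim is to settle the question for elasto-plastic bodies. Section 3 shows that $\rho_{\rm var}=\rho_{\rm con}=q$ for the law of [1]. Section 4 constructs homogeneous three-dimensional bodies on which no regular method, in the sense of Definition 2, beats the Chebyshev bound $2q^n/(1+q^{2n})$ by more than a prescribed tolerance (Theorem 3). This includes Newton's method with line search, and it remains true for smoothed laws.

Both lower bounds use the classical idea of a chain that is uncovered one link at a time [14], which was applied to second-order methods in [15]. There the objective is chosen by the adversary and the method receives its derivatives. Here the law is prescribed, and the method solves global problems with coefficients of its own choice. The links must therefore be balanced, like a Wheatstone bridge, for all those choices at once.

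## 2. Optimal variable preconditioning: abstract background

### 2.1. The problem and the class of methods

Let $\Omega$ be a finite measure space, and let $\|\cdot\|$ be the norm of $L^2=L^2(\Omega;\mathbf R^d)$. A *problem* consists of $\Omega$, a closed subspace $V\subset L^2$, a bounded linear functional $\ell$ on $V$ and an initial field $\xi_0\in L^2$. We seek $\xi^*\in\xi_0+V$ such that

$$\int_\Omega T(\xi^*)\cdot v=\ell(v)\qquad(v\in V). \tag{2.1}$$

Equation (1.1) in a space $H$, discretized or not, corresponds to $V=\varepsilon(H)$.

**Assumptions 2.1.** There are $L\ge m>0$ such that $T:\mathbf R^d\to\mathbf R^d$ satisfies

$$(T(\xi+e)-T(\xi))\cdot e\ge m|e|^2,\qquad |T(\xi+e)-T(\xi)|\le L|e|\qquad(\xi,e\in\mathbf R^d).$$

These assumptions hold throughout the section. They imply that (2.1) has a unique solution [16].

**Definition 1.** Step $j$ of a *pointwise method* computes $v_j\in V$ from

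$$\int_\Omega A_jv_j\cdot v=c_j\ell(v)+\int_\Omega p_j\cdot v\qquad(v\in V). \tag{2.2}$$

Here $c_j\in\mathbf R$, $p_j\in L^2$, and $A_j$ is a bounded, uniformly positive definite matrix field, not necessarily symmetric. The values $A_j(x)$ and $p_j(x)$ are Borel functions of $\xi_0(x),v_1(x),\dots,v_{j-1}(x)$. A *result after $n$ steps* is any $\hat\xi\in\xi_0+\operatorname{span}\{v_1,\dots,v_n\}$. The method has *constant coefficients* if every $A_j$ is independent of $x$.

The Borel functions and all scalars may be chosen in any way, even with knowledge of $\xi^*$. Thus line searches, momentum, Anderson mixing and nonlinear solves at individual points are allowed and are not counted.

### 2.2. Secant bounds

Let $\mathcal P$ be the set of $d\times d$ matrices $B$ with positive definite symmetric part $B_s$, and write $B_a=B-B_s$. For $z=(e,s)\in\mathbf R^d\times\mathbf R^d$ put

$$J(z)=2e\cdot s,\qquad Q_B(z)=e\cdot B_se+(s-B_ae)\cdot B_s^{-1}(s-B_ae).$$

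Forms of this kind are known from variational principles for non-self-adjoint media [17]. With $|y|_B^2=y\cdot B_s^{-1}y$, expansion gives

$$Q_B(z)-J(z)=|s-Be|_B^2,\qquad Q_B(z)+J(z)=|s+B^\top e|_B^2. \tag{2.3}$$

Moreover, $Q_B(z)$ is convex in $B$, being a maximum of affine functions:

$$Q_B(z)=\max_y\{e\cdot B_se+2y\cdot(s-B_ae)-y\cdot B_sy\}. \tag{2.4}$$

A *secant at $\xi$* is a pair $(e,T(\xi+e)-T(\xi))$. We call $B\in\mathcal P$ *$\gamma$-admissible at $\xi$* if

$$Q_B(z)\le\gamma J(z)\quad\text{for all secants } z \text{ at }\xi .$$

For nonempty $X\subset\mathbf R^d$, let $\gamma(X)$ be the infimum of all $\gamma$ for which a single matrix is $\gamma$-admissible at every point of $X$. By (2.3) and the choice $B=LI$, we have $1\le\gamma(X)\le L/m$. Define

$$\gamma_{\rm var}=\sup_\xi\gamma(\{\xi\}),\qquad \gamma_{\rm con}=\gamma(\mathbf R^d),\qquad \rho(\gamma)=\sqrt{\frac{\gamma-1}{\gamma+1}},$$

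and let $\rho_{\rm var}=\rho(\gamma_{\rm var})$ and $\rho_{\rm con}=\rho(\gamma_{\rm con})$. By (2.3),

$$\rho_{\rm var}=\sup_{\xi}\ \inf_{B\in\mathcal P}\ \sup_{e\ne0}\ \frac{|T(\xi+e)-T(\xi)-Be|_B}{|T(\xi+e)-T(\xi)+B^\top e|_B}. \tag{2.5}$$

Interchanging the first two operations gives $\rho_{\rm con}$.

**Lemma 1.** *If $B$ is $\gamma$-admissible at some point, then*

$$\frac m{2\gamma}I\le B_s\le2\gamma LI,\qquad |B_a|\le(2\gamma+1)L. \tag{2.6}$$

*The infimum defining $\gamma(X)$ is attained. There is a Borel map $B(\cdot)$ such that $B(\xi)$ is $\gamma_{\rm var}$-admissible at $\xi$ for every $\xi$.*

*Proof.* For a secant $z=(e,s)$ at that point, $e\cdot B_se\le Q_B(z)\le2\gamma L|e|^2$. Hence $|s-B_ae|^2\le2\gamma L\,Q_B(z)\le(2\gamma L)^2|e|^2$. The Cauchy–Schwarz inequality gives

$$(e\cdot s)^2=\big(e\cdot(s-B_ae)\big)^2\le(e\cdot B_se)\,Q_B(z)\le2\gamma(e\cdot B_se)(e\cdot s).$$

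These estimates prove (2.6). The matrices satisfying (2.6) form a compact convex set $\mathcal K_\gamma\subset\mathcal P$, so the infimum is attained.

The pairs $(\xi,B)$ with $B$ $\gamma_{\rm var}$-admissible at $\xi$ form a closed subset of $\mathbf R^d\times\mathcal K_{\gamma_{\rm var}}$ with nonempty sections. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. $\square$

**Remark 1.** Admissibility is a secant version of spectral equivalence. Suppose that every secant at $\xi$ has the form $(e,Se)$, where $S=S(e)$ is symmetric and $m_\xi B\le S\le M_\xi B$. Let $B$ be symmetric positive definite and $0<M_\xi/m_\xi\le\kappa$. Then $\sqrt{m_\xi M_\xi}\,B$ is $\gamma$-admissible at $\xi$, with

$$\gamma=\tfrac12\big(\kappa^{1/2}+\kappa^{-1/2}\big),\qquad\rho(\gamma)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Indeed, simultaneous diagonalization reduces the claim to $1+\lambda^2\le2\gamma\lambda$ for $\lambda\in[\kappa^{-1/2},\kappa^{1/2}]$.

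### 2.3. The averaged secant iteration

Let $B(\cdot)$ be a Borel map with $B(\xi)$ $\gamma$-admissible at $\xi$ for every $\xi$, and put $\rho=\rho(\gamma)$. Set $\eta_0=\xi_0$ and $A_1=B(\eta_0)$. For $n\ge1$ perform three steps.

*Linear solve.* Find $\xi_n\in\xi_0+V$ such that

$$\sigma_n:=T(\eta_{n-1})+A_n(\xi_n-\eta_{n-1})\quad\text{satisfies}\quad\int_\Omega\sigma_n\cdot v=\ell(v)\quad(v\in V). \tag{2.7}$$

*Local step.* At each point find $\eta_n$ from

$$T(\eta_n)+A_n^\top\eta_n=\sigma_n+A_n^\top\xi_n. \tag{2.8}$$

*Averaging.* At each point set

$$A_{n+1}=\rho^2A_n+(1-\rho^2)B(\eta_n). \tag{2.9}$$

For constant symmetric $B$ this is Peaceman–Rachford splitting. The new element is (2.9).

All $A_n$ take values in $\mathcal K_\gamma$, so (2.7) is well posed. The left side of (2.8) is a strongly monotone Lipschitz function of $\eta_n$. Hence $\eta_n$ is unique, depends continuously on the data and belongs to $L^2$. The iteration is a pointwise method with $v_n=\xi_n-\xi_0$.

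**Theorem 1.** (Global convergence.) *For every problem and every $n\ge1$, Algorithm (2.7)–(2.9) satisfies*

$$\|\xi_n-\xi^*\|\le2\sqrt{\gamma(\gamma+1)L/m}\ \rho^n\,\|\xi_0-\xi^*\|.$$

*In particular, the factor $\rho_{\rm var}$ is attained, and $\rho_{\rm con}$ is attained with constant coefficients.*

*Proof.* Put $\sigma^*=T(\xi^*)$ and

$$w_n=(\xi^*-\xi_n,\ \sigma^*-\sigma_n),\qquad z_n=(\xi^*-\eta_n,\ \sigma^*-T(\eta_n)),\qquad\Phi_n=\int_\Omega Q_{A_n}(w_n).$$

Since $\xi^*-\xi_n\in V$, equations (2.1) and (2.7) give $\int J(w_n)=0$. By (2.7), the expression $s-A_ne$ has the same value at $w_n$ and $z_{n-1}$. By (2.8), $s+A_n^\top e$ has the same value at $w_n$ and $z_n$. Thus (2.3) yields

$$\Phi_n=\int_\Omega(Q_{A_n}-J)(z_{n-1})=\int_\Omega(Q_{A_n}+J)(z_n). \tag{2.10}$$

At each point, $z_n$ is a secant at $\eta_n$. We use convexity (2.4), admissibility and the identity $(1-\rho^2)\gamma-1=\rho^2$:

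$$(Q_{A_{n+1}}-J)(z_n)\le\rho^2Q_{A_n}(z_n)+\big((1-\rho^2)\gamma-1\big)J(z_n)=\rho^2(Q_{A_n}+J)(z_n).$$

Hence $\Phi_{n+1}\le\rho^2\Phi_n$. Furthermore,

$$\Phi_1\le(\gamma-1)\int_\Omega J(z_0)\le2L(\gamma+1)\rho^2\|\xi_0-\xi^*\|^2 .$$

Finally, $\Phi_n\ge\frac m{2\gamma}\|\xi_n-\xi^*\|^2$ by (2.6). $\square$

The proof is unchanged if $T$ and $B$ also depend measurably on $x$, with $T(\cdot,0)\in L^2$ and uniform constants $m,L,\gamma$.

### 2.4. Optimality

**Theorem 2.** (Lower bound.) *Let $n\ge1$ and $\epsilon>0$.*

*(1) There is a problem with constant $\xi_0\ne\xi^*$ and $\dim V<\infty$ such that every result after $n$ steps of every pointwise method satisfies*

$$\|\hat\xi-\xi^*\|\ge(\rho_{\rm var}^{\,n}-\epsilon)\,\|\xi_0-\xi^*\|.$$

*(2) For methods with constant coefficients, the same holds with $\rho_{\rm con}$ and a piecewise constant $\xi_0$.*

*Proof.* In case (1), take a single point $X=\{\xi\}$ with $\gamma(X)$ close to $\gamma_{\rm var}$. In case (2), take $X=\mathbf R^d$. Put $\gamma=\gamma(X)$ and $\rho=\rho(\gamma)$. It suffices to prove the bound with this $\rho$, and we may assume $\rho>0$.

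*Step 1: a balanced family of secants.* Let $Z$ be the closure of the set of all $z/\sqrt{J(z)}$, where $z\neq0$ is a secant at a point of $X$. Then $Z$ is compact and $J=1$ on $Z$. By Lemma 1, some $B\in\mathcal P$ minimizes $\max_ZQ_B$, with value $\gamma$. Let $Z_0=\{z\in Z:Q_B(z)=\gamma\}$. For $z=(e,s)\in Z_0$ put

$$a=B_s^{-1}(s+B^\top e),\qquad b=B_s^{-1}(s-Be).$$

Then

$$2e=a-b,\quad2s=Ba+B^\top b,\quad a\cdot Ba=\gamma+1,\quad b\cdot Bb=\gamma-1. \tag{2.11}$$

By (2.3), the derivative of $Q_B(z)$ with respect to $B$ in a direction $Y$ is

$$-2b\cdot Ye-b\cdot Yb=-b\cdot Ya .$$

Suppose that $0$ is not in the convex hull of the compact set $\{ba^\top:z\in Z_0\}$. Then some $Y$ satisfies $b\cdot Ya>0$ on $Z_0$. By compactness, $\max_ZQ_{B+tY}<\gamma$ for small $t>0$, a contradiction. Hence there are finitely many $(e_i,s_i)\in Z_0$ and weights $\nu_i>0$ with sum $1$ such that

$$\sum_i\nu_i\,b_ia_i^\top=0. \tag{2.12}$$

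*Step 2: the problem.* Fix $\theta>0$, $N>n$ and $R>0$. By the definition of $Z$ and the Lipschitz continuity of $T$, there are $\xi^i\in X$ and $t_i>0$ with

$$|T(\xi^i+t_ie_i)-T(\xi^i)-t_is_i|\le\theta t_i. \tag{2.13}$$

Let $\Omega$ be an interval divided into intervals $E_{k,i}$ of length $\rho^{2k}\nu_i/t_i^2$ and intervals $R_{k,i}$ of length $R$. We call $k=1,\dots,N$ their *level*. Put $\Omega^i=\bigcup_k(E_{k,i}\cup R_{k,i})$, and let $\xi_0=\xi^i$ on $\Omega^i$.

Let $a^k$ be the field equal to $t_ia_i$ on $E_{k,i}$ for each $i$, and zero elsewhere. Define $b^k,e^k,s^k$ likewise, and let $b^0=0$. Set

$$g_k=a^k-b^{k-1}+r^k .$$

The field $r^k$ is constant on each $R_{k,i}$ and zero elsewhere. Its values are chosen so that $g_k$ has integral zero over each $\Omega^i$. Note that $\|r^k\|\to0$ as $R\to\infty$. Define

$$V_j=\operatorname{span}\{g_1,\dots,g_j\},\qquad V=V_N,\qquad\bar s=\sum_ks^k,\qquad\ell(v)=\int_\Omega(T(\xi_0)+\bar s)\cdot v .$$

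Only consecutive $g_k$ have overlapping supports. Therefore (2.12) gives

$$\int_\Omega Yg_l\cdot g_k=0\quad\text{for }l\ne k\text{ and every constant matrix }Y. \tag{2.14}$$

By (2.11) and (2.12),

$$2\ell(g_k)=\rho^{2k}(\gamma+1)-\rho^{2k-2}(\gamma-1)=0\qquad(k\ge2). \tag{2.15}$$

*Step 3: each solve reaches one new level.* We show by induction that $v_j\in V_j$. Let $U_j$ be the union of all intervals of level at least $j$. The earlier $v_l$ vanish on $U_j$, so $p_j$ is constant on each $U_j\cap\Omega^i$. Also, $A_j$ is constant on $U_j$: in case (1) because $\xi_0$ is constant, and in case (2) by assumption.

For $k>j$, the field $g_k$ is supported in $U_j$. By (2.15) and the zero integrals, the right side of (2.2) vanishes at $g_k$. By (2.14), $\int A_jg_l\cdot g_k=0$ for $l\le j$. Thus the Galerkin solution of (2.2) in $V_j$ solves (2.2) in $V$, and it equals $v_j$.

*Step 4: the solution occupies all levels.* Put

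$$\bar e=\tfrac12\sum_kg_k=\sum_ke^k+\tfrac12\Big(b^N+\sum_kr^k\Big).$$

Strong monotonicity and (2.13) give

$$m\|\xi^*-\xi_0-\bar e\|\le\|T(\xi_0+\bar e)-T(\xi_0)-\bar s\|\le\frac{\theta}{\sqrt{1-\rho^2}}+\frac L2\Big\|b^N+\sum_kr^k\Big\|. \tag{2.16}$$

Let $c=\sum_i\nu_i(|a_i|^2+\rho^{-2}|b_i|^2)>0$. This number does not depend on $\theta,N,R$. The $g_k$ are orthogonal, and $\|g_k\|^2-\|r^k\|^2\le c\rho^{2k}$, with equality for $k\ge2$. Hence

$$\operatorname{dist}(\bar e,V_n)^2\ge\frac c4\sum_{k=n+1}^N\rho^{2k},\qquad\|\bar e\|^2\le\frac c4\sum_{k=1}^\infty\rho^{2k}+\frac14\sum_k\|r^k\|^2 .$$

Choose $\theta$ small and $N$ large, and then $R$ large. The right side of (2.16) becomes arbitrarily small, and the quotient of the last two bounds approaches $\rho^{2n}$. Since $\hat\xi-\xi_0\in V_n$, the assertion follows. $\square$

**Corollary 1.** *The number $\rho_{\rm var}$ is the least $r\ge0$ for which some pointwise method achieves $\|\hat\xi-\xi^*\|\le Cr^n\|\xi_0-\xi^*\|$ for all $n\ge1$ and all problems, with $C$ independent of both. The same holds for $\rho_{\rm con}$ and constant coefficients. Moreover, $\rho_{\rm var}>0$ unless $T$ is affine.*

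*Proof.* Theorem 2 forces $Cr^n\ge\rho_{\rm var}^{\,n}$ for all $n$, and Theorem 1 gives attainment. The same argument applies to $\rho_{\rm con}$. If $\gamma_{\rm var}=1$, then Lemma 1 and (2.3) give $T(e)=T(0)+Be$ for all $e$. $\square$

**Remark 2.** In Theorem 2(1), the pointwise restriction can be replaced by a black-box one. Let a deterministic algorithm choose $A_j,p_j,c_j$ in any way, also nonlocally. Assume that it learns about $V$ and $\ell$ only through the computed $v_l$ and $\ell(v_l)$, and that its result lies in $\xi_0+\operatorname{span}\{v_l\}$.

Select the sets of level $j$ only after $A_j,p_j$ are known. Take them as measurable subsets of the unused part $U_j$, with the prescribed measures. By Lyapunov's convexity theorem, we can arrange that all fields $A_l,p_l$ chosen so far have the same mean on each new set as on $U_j$. Then $A_j,p_j$ have common means on all sets of level at least $j$. This is all that Step 3 uses, because the $g_k$ are constant on these sets. So the bound holds, for a problem depending on the algorithm.

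**Remark 3.** (The gain for scalar laws.) Let $d=1$. For a secant of slope $S$ we have $Q_B/J=\frac12(B/S+S/B)$. Hence both optimal factors have the form $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Here $\kappa_{\rm con}$ is the supremum of the ratios of two secant slopes, and $\kappa_{\rm var}$ is the same supremum over secants at a common point. Comparing secants at $\xi$ and $\xi'$ with the secant joining these points gives

$$\sqrt{\kappa_{\rm con}}\le\kappa_{\rm var}\le\kappa_{\rm con}.$$

The left inequality is sharp. Let $T'=k>1$ on $(0,\delta)$, $T'=1/k$ on $(1,1+\delta)$ and $T'=1$ elsewhere, with $\delta<1/3$. Every point has distance at least $1/3$ from one of the two intervals. Its secant slopes therefore lie in $[1-3\delta,k]$ or in $[1/k,1+3k\delta]$. Thus $\kappa_{\rm con}=k^2$, while $\kappa_{\rm var}\to k$ as $\delta\to0$.

For scalar laws, variable coefficients can therefore reduce the number of solves per digit from order $\kappa_{\rm con}^{1/2}$ to order $\kappa_{\rm con}^{1/4}$, but no further.

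## 3. The elasto-plastic problem and its optimal factor

### 3.1. The constitutive operator

We identify $\mathbf R^6$ with the symmetric $3\times3$ matrices, equipped with the Frobenius product. Let $\operatorname{vol}\xi=\frac13(\operatorname{tr}\xi)I$ and $\operatorname{dev}\xi=\xi-\operatorname{vol}\xi$. For constants $K,\mu_0>0$ put

$$\mathbb C\xi=3K\operatorname{vol}\xi+2\mu_0\operatorname{dev}\xi,\qquad T(\xi)=3K\operatorname{vol}\xi+2\mu_0\,\psi(|\operatorname{dev}\xi|)\operatorname{dev}\xi .$$

**Assumptions 3.1.** There is $\alpha\in(0,1)$ such that $t\mapsto t\psi(t)$ is Lipschitz continuous on $[0,\infty)$ with derivative in $[1-\alpha,1]$. Moreover, $\psi(t)\to1$ as $t\to0$, and $\psi(t)\to1-\alpha$ as $t\to\infty$.

The von Mises law of [1] with yield stress $Y$ corresponds to

$$\psi(t)=1-\alpha+\alpha\min\{1,Y/(2\mu_0t)\}.$$

Its regularizations with a rounded corner are covered as well.

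The Jacobian of $T$ is symmetric and lies between $(1-\alpha)\mathbb C$ and $\mathbb C$ almost everywhere. Mollifying and integrating along segments shows that every secant has the form

$$(e,Se),\qquad S=S^\top,\qquad(1-\alpha)\mathbb C\le S\le\mathbb C. \tag{3.1}$$

Let $\Omega\subset\mathbf R^3$ be a bounded Lipschitz domain, clamped on a nonempty open part $\Gamma_D$ of its boundary. We consider (1.1) in a closed subspace $H\subset H^1_D(\Omega)^3$, with

$$\varepsilon(u)=\tfrac12(\nabla u+\nabla u^\top),\qquad\|u\|_{el}^2=\int_\Omega\mathbb C\varepsilon(u)\cdot\varepsilon(u).$$

We write

$$q=\frac{1-\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}}=e^{-\tau},\qquad\mathbf N=\tfrac12(\mathbf e_1\otimes\mathbf e_3+\mathbf e_3\otimes\mathbf e_1).$$

### 3.2. The optimal factor

**Corollary 2.** *Under Assumptions 3.1, $\rho_{\rm var}=\rho_{\rm con}=q$.*

*Proof.* By (3.1) and Remark 1, $\sqrt{1-\alpha}\,\mathbb C$ is $\gamma$-admissible everywhere, with

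$$\gamma=\tfrac12\big((1-\alpha)^{1/2}+(1-\alpha)^{-1/2}\big)=\coth\tau .$$

Hence $\rho_{\rm var}\le\rho_{\rm con}\le q$.

Conversely, let $B$ be $\gamma$-admissible at $0$. Small and large multiples of $\mathbf N$ show that $Q_B\le\gamma J$ at $(\mathbf N,\lambda\mathbb C\mathbf N)$, for $\lambda=1$ and $\lambda=1-\alpha$. Put $b=\mathbf N\cdot B_s\mathbf N/\mu_0$. At these pairs $J=2\lambda\mu_0$, and $Q_B\ge\mu_0(b+\lambda^2/b)$ by the Cauchy–Schwarz inequality. Thus $2\gamma\ge b/\lambda+\lambda/b$ for both values of $\lambda$, which forces $\gamma\ge\coth\tau$. $\square$

The next estimate is a variable-step form of the Peaceman–Rachford bound of [7]. We include it only to show that the constant in Section 4 cannot be raised.

**Proposition 1.** *Under Assumptions 3.1, perform (2.7)–(2.8) with $A_n=\sqrt{1-\alpha}\,\coth(n\tau)\,\mathbb C$, and write $\xi_n=\varepsilon(u_n)$. Then*

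$$\|u_n-u^*\|_{el}\le\frac{\|u_0-u^*\|_{el}}{\cosh n\tau}=\frac{2q^n}{1+q^{2n}}\,\|u_0-u^*\|_{el}.$$

*Proof.* For a pair of fields $(e,s)$ put

$$I_1=\int e\cdot\mathbb Ce,\qquad I_2=\frac1{1-\alpha}\int s\cdot\mathbb C^{-1}s,\qquad I_3=\frac1{\sqrt{1-\alpha}}\int e\cdot s,$$

$$D_n^\pm=\cosh^2(n\tau)I_1+\sinh^2(n\tau)I_2\pm\sinh(2n\tau)I_3 .$$

For $n\ge1$, the forms $D_n^\pm$ are a common multiple of $\int(Q_{A_n}\pm J)$. Hence (2.10) gives

$$D_n^-(z_{n-1})=D_n^+(z_n)\ge\cosh^2(n\tau)\|u_n-u^*\|_{el}^2 .$$

At $z_n$, $n\ge0$, the admissibility of $\sqrt{1-\alpha}\,\mathbb C$ gives

$$D_{n+1}^--D_n^+=\sinh((2n+1)\tau)\big[(I_1+I_2)\sinh\tau-2I_3\cosh\tau\big]\le0 .$$

It remains to note that $D_0^+(z_0)=\|u_0-u^*\|_{el}^2$. $\square$

## 4. The lower bound for elasto-plastic bodies

The spaces in Theorem 2 are specially designed. One might hope that the full displacement space of a homogeneous body behaves better. We show that, in the worst case, it does not.

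### 4.1. Regular methods and the main result

We start from $u_0=0$, as in [1]. Step $j$ computes $v_j\in H$ from

$$\int_\Omega A_j\varepsilon(v_j)\cdot\varepsilon(\phi)=c_j\ell(\phi)+\int_\Omega p_j\cdot\varepsilon(\phi)\qquad(\phi\in H), \tag{4.1}$$

and the result is $u_n=\sum_{j\le n}\hat c_jv_j$. Put $\Theta_j=\sum_{i<j}|\varepsilon(v_i)|$.

**Definition 2.** Let $\Lambda\ge1$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$. A run of $n$ steps is *$(\Lambda,\omega)$-regular* if the following hold almost everywhere for $j\le n$:

- (R1) $|c_j|,|\hat c_j|,|A_j|\le\Lambda$, and $A_j\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2$ for all $\xi$.
- (R2) $|p_j|\le\Lambda\Theta_j$.
- (R3) $|A_j-\bar A_j|\le\omega(\Theta_j)$, for some constant isotropic tensor $\bar A_j$ obeying the bounds in (R1).

The fields need not be given by pointwise rules. Where the earlier strains are not small, they are essentially unrestricted.

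**Remark 4.** For the von Mises law, consider Newton's method, Kačanov's method or any QNVP variant of [1]. They use $c_j=1$, $p_j=-T(\varepsilon(u_{j-1}))$ and $(1-\alpha)\mathbb C\le A_j\le\mathbb C$. Also, $A_j=\mathbb C$ wherever all earlier iterates are in the elastic range. With bounded step lengths they are therefore regular, with $\Lambda,\omega$ independent of the body, load and mesh. Exact line search qualifies, since (3.1) bounds its step length by $1/(1-\alpha)$. For each $n$, the method of Proposition 1 is regular in the same sense.

**Theorem 3.** *Let Assumptions 3.1 hold, and fix $n\ge1$, $\Lambda$, $\omega$ and $\epsilon>0$. There are a polyhedral Lipschitz domain $\Omega$, a clamped part $\Gamma_D$ and a nonzero constant normal traction on a rectangle in $\partial\Omega$ such that every $(\Lambda,\omega)$-regular run in $H=H_D^1(\Omega)^3$ satisfies*

$$\|u_n-u^*\|_{el}\ge\Big(\frac{2q^n}{1+q^{2n}}-\epsilon\Big)\|u^*\|_{el}. \tag{4.2}$$

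*The same holds for Lagrange elements of fixed degree, on all sufficiently fine meshes of any shape-regular tetrahedral family resolving $\Gamma_D$. In that case $u^*$ is the discrete solution.*

The body will be a row of see-saws, with neighbours joined by two thin ligaments. While both ligaments have the same modulus, their actions on the next see-saw cancel. In the true solution one of them yields, and the cancellation fails.

### 4.2. A balanced chain

**Lemma 2.** *There are $a_k,\lambda_k>0$ $(1\le k\le n)$, $y^*\in\mathbf R^{n+1}$ and $f\ne0$ with the following properties. Let $W_1,W_2$ be the symmetric bilinear forms with*

$$W_1(y,y)=\sum_ka_k(y_{k+1}-y_k)^2,\qquad W_2(y,y)=\sum_k\frac{a_k}{\lambda_k}(y_{k+1}+\lambda_ky_k)^2 .$$

*Then $(W_1+W_2)(y,y)=\sum_kd_ky_k^2=:|y|_d^2$ with $d_k>0$, and*

$$\big((1-\alpha)W_1+W_2\big)(y^*,y)=fy_1\quad(y\in\mathbf R^{n+1}),\qquad\sqrt{d_{n+1}}\,|y_{n+1}^*|\ge\frac{|y^*|_d}{\cosh n\tau}. \tag{4.3}$$

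*Proof.* We start from the standard extremal example for Krylov methods; cf. [18]. Let $x_0<\dots<x_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[1-\alpha,1]$. Let $L_i$ be the associated Lagrange basis. The numbers $L_i(0)$ alternate in sign, and $\cosh\tau=(2-\alpha)/\alpha$. Interpolating the Chebyshev polynomial therefore gives $\sum_i|L_i(0)|=\cosh n\tau$.

Put $D=\operatorname{diag}(x_i)$ and $b=(|L_i(0)|^{1/2})_i$. For any polynomial $r$ of degree at most $n$ with $r(0)=1$,

$$1=\sum_iL_i(0)r(x_i)\le|b|\,|r(D)b| .$$

So the distance from $b$ to $\operatorname{span}\{Db,\dots,D^nb\}$ is at least $|b|/\cosh n\tau$.

Orthonormalize the independent vectors $Db,\dots,D^{n+1}b$. In this basis $D$ is tridiagonal with positive off-diagonal entries, and $Db$ is a multiple of the first basis vector. The last coordinate of $b$ has modulus at least $|b|/\cosh n\tau$.

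Let $W_1,W_2$ be the forms of $(I-D)/\alpha$ and $(D-(1-\alpha)I)/\alpha$. Their sum is the Euclidean product, and $(1-\alpha)W_1+W_2$ is the form of $D$. By the Perron–Frobenius theorem, $W_1$ has a positive null vector, and $W_2$ has a null vector with strictly alternating signs.

Rescale the coordinates so that the first null vector is $(1,\dots,1)$. Let $z$ be the second null vector and $y^*$ the vector $b$ in these coordinates. Put $\lambda_k=-z_{k+1}/z_k$. The off-diagonal entries of $W_1$ and $W_2$ are $-a_k$ and $a_k$, with $a_k>0$. A symmetric matrix is determined by its off-diagonal entries and a null vector without zero entries. Hence $W_1,W_2$ have the stated form. $\square$

### 4.3. Construction of the body

By a change of units we assume $\mu_0=1$. We may also assume $\epsilon<1/\cosh n\tau$.

*Lever arms.* For $0<\beta<1/4$ put

$$\varphi_k(s)=\frac{s-(-1)^k\beta}{1-(-1)^k\beta}.$$

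On $(-\beta,\beta)$, the quotient $-\varphi_k/\varphi_{k+1}$ takes every positive value. Choose $s_k$ in this interval with $-\varphi_k(s_k)=\lambda_k\varphi_{k+1}(s_k)$. Then $0<|\varphi_{k+1}(s_k)|\le3\beta$.

For each $k\le n$ there will be two ligaments $G$, with position $s_G$ and weight $\theta_G$:

- the *weak* one has $s_G=1$ and $\theta_G=a_k$;
- the *strong* one has $s_G=s_k$ and $\theta_G=a_k/(\lambda_k\varphi_{k+1}(s_k)^2)$.

Define

$$\Delta_G(y)=\varphi_{k+1}(s_G)y_{k+1}-\varphi_k(s_G)y_k .$$

Summing $\theta_G\Delta_G(y)\Delta_G(y')$ over the weak ligaments gives $W_1(y,y')$. Summing over the strong ones gives $W_2(y,y')$.

Let $\psi_G=\psi(|\Delta_G(y^*)\mathbf N|)$. Put $\bar\psi_G=1-\alpha$ for weak $G$ and $\bar\psi_G=1$ for strong $G$. The weak $\Delta_G$ do not depend on $\beta$, and the strong ones are $O(\beta)$. We first multiply $y^*$ and $f$ by a large number and then take $\beta$ small. By Assumptions 3.1 this achieves

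$$|\psi_G-\bar\psi_G|\le(1-\alpha)\epsilon/3\qquad\text{whenever }\Delta_G(y^*)\ne0. \tag{4.4}$$

All these quantities are now fixed.

*Geometry.* Let $0<\delta<1$. We choose the following, in this order.

1. A function $g\in C^1[0,\delta]$ that vanishes at both ends and has mean $1$, with the mean of $|g-1|^2$ at most $\delta^2$.
2. A width $w>0$ with $w\max|g'|\le\delta$.
3. An integer $M\ge(C_\delta/\delta)^2$. Here $C_\delta$ is the constant in Korn's inequality $\min_r\|v-r\|_{H^1}\le C_\delta\|\varepsilon(v)\|_{L^2}$ on $(0,1)\times(-1,3)\times(0,\delta)$, where $r$ ranges over rigid motions [19].
4. A thickness $t>0$, sufficiently small in terms of all preceding choices.

Put $X_k=k(M+1+w)$. For $k\le n+1$ define the blocks and their hinges:

$$P_k=(X_k,X_k+M+1)\times(-1,3)\times(0,\delta),$$

$$\Gamma_k=\big(X_k+M+\tfrac13,\ X_k+M+\tfrac23\big)\times\big((-1)^k\beta-t,\ (-1)^k\beta+t\big)\times\{0\}.$$

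The two ligaments between $P_k$ and $P_{k+1}$ are

$$G=(X_{k+1}-w,X_{k+1})\times\big(s_G-\tfrac12\theta_Gt,\ s_G+\tfrac12\theta_Gt\big)\times(0,\delta),$$

and $E_k$ denotes their union. Let $\Omega$ be the interior of the closure of the union of all blocks and ligaments. It is a rectangular plate with slits. Put

$$\Gamma_D=\bigcup_k\Gamma_k,\qquad U_k=\Omega\cap\{x_1>X_k+M\}.$$

For $v\in H_D^1(\Omega)^3$, let $y_k(v)$ be $w^{-1}$ times the mean of the third component of $v$ over the top face of $P_k$. The rotation

$$R_k(x)=w\big(0,\,-\varphi_k'x_3,\,\varphi_k(x_2)\big)$$

about the midline of $\Gamma_k$ has $y_k(R_k)=1$. The load is

$$\ell(\phi)=tw\delta\,f\,y_1(\phi),$$

a constant normal traction on top of $P_1$.

From now on we divide all equations by $tw\delta$. Integrals and the norms $\|\cdot\|$, $\|\cdot\|_U$ and $\|\cdot\|_{el}$ refer to the measure $dx/(tw\delta)$, in which $G$ has measure $\theta_G$. Sobolev norms refer to $dx$. Constants $C$ are independent of $\delta$ and $t$. Constants $C'$ may depend on $\delta$ but not on $t$.

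Let $\mathcal Ey$ be the field equal to $\Delta_G(y)\mathbf N$ on each $G$ and zero on the blocks. Let $\langle v\rangle_G$ be the mean of $2\varepsilon_{13}(v)$ over $G$. Let $\mathbf i_k$ be the coordinate vectors of $\mathbf R^{n+1}$.

**Lemma 3.** *For sufficiently small $t$, the following hold for all $y\in\mathbf R^{n+1}$ and $v\in H_D^1(\Omega)^3$.*

*(1) There is $\mathcal Uy\in H_D^1(\Omega)^3$ with $y(\mathcal Uy)=y$ and $\|\varepsilon(\mathcal Uy)-\mathcal Ey\|\le C\delta|y|$.*

*(2) For every $G$, $|\langle v\rangle_G-\Delta_G(y(v))|\le C\delta\|\varepsilon(v)\|$. Consequently, $|y(v)|\le C\|\varepsilon(v)\|$.*

*(3) For each $k\le n$ there is $\phi=\zeta v+\tilde\phi\in H_D^1(\Omega)^3$, vanishing to the left of $E_k$, such that*

$$\big\|\varepsilon(\phi)-\zeta\varepsilon(v)-y_{k+1}(v)\,1_{E_k}\mathcal E\mathbf i_{k+1}\big\|\le C\delta\|\varepsilon(v)\|.$$

*Here $\zeta$ is smooth, $0\le\zeta\le1$ and $\zeta=1$ on $U_{k+1}$. As $v$ varies, $\zeta$ ranges over a finite set. The function $\tilde\phi$ ranges over a finite-dimensional subspace of $H_D^1(\Omega)^3$, with $\|\tilde\phi\|_{H^1}\le C'\|\varepsilon(v)\|$.*

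*Proof.* Let $\chi_k(x_1)$ be $0$ to the left of $E_k$, $1$ to the right of it, and affine in between. On a ligament $G\subset E_k$ we have

$$\big|w^{-1}\operatorname{sym}(\mathbf e_1\otimes R_l)-\varphi_l(s_G)\mathbf N\big|\le C(\delta+t)\qquad(l=k,k+1). \tag{4.5}$$

(1) Take $y_kR_k$ on $P_k$ and $(1-\chi_k)y_kR_k+\chi_ky_{k+1}R_{k+1}$ on $E_k$. By (4.5), the strain is within $C(\delta+t)|y|$ of $\mathcal Ey$.

To satisfy the boundary condition, multiply on $P_k$ by a cut-off in the distance from the axis of $R_k$. Let it be $0$ up to distance $t$, $1$ beyond distance $2t$, and affine in between. For small $t$, the ligaments and the top face are unaffected. The added strain is at most $C'|y|$ on a volume $C't^2$, so its norm is at most $C't^{1/2}|y|$.

For the remaining parts let $\|\varepsilon(v)\|=1$. Korn's inequality gives a rigid motion $r$ with

$$\|v-r\|_{H^1(P_k)}\le C't^{1/2}. \tag{4.6}$$

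We claim that every such $r$ satisfies

$$\sup_\Omega|r-y_k(v)R_k|\le C't^{1/4}. \tag{4.7}$$

By the trace embedding $H^1(P_k)\to L^4(\partial P_k)$, the mean of $|v-r|$ is at most $C't^{1/4}$ on any part of $\partial P_k$ with area at least $t/C'$. This applies to $\Gamma_k$, to the top face and to the end faces of the ligaments.

Since $v=0$ on $\Gamma_k$ and $|r|$ is convex, the mean of $|r|$ over the midline of $\Gamma_k$ is at most $C't^{1/4}$. This mean is a seminorm on rigid motions, with kernel $\mathbf RR_k$. Adding $|y_k(\cdot)|$ makes it a norm that does not depend on $t$. Applying that norm to $r-y_k(v)R_k$ proves (4.7). In particular, the mean of $|v-y_k(v)R_k|$ over each adjacent ligament end face is at most $C't^{1/4}$.

(2) On $G\subset E_k$ define a symmetric field $\Sigma$ by

$$\Sigma_{13}=\Sigma_{31}=g(x_3),\qquad\Sigma_{11}=-w\chi_k(x_1)g'(x_3),$$

with all other entries zero. It is divergence-free, and its traction vanishes on the four free faces of $G$. Denote the components of $v$ by $v^1,v^2,v^3$. Integration by parts gives

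$$\operatorname*{mean}_G\ \Sigma\cdot\varepsilon(v)=\frac1w\Big[\operatorname*{mean}_{\text{right end}}\,(gv^3-wg'v^1)-\operatorname*{mean}_{\text{left end}}\,(gv^3)\Big].$$

Replacing $v$ on the two ends by $y_{k+1}(v)R_{k+1}$ and $y_k(v)R_k$ changes the right side by at most $C't^{1/4}$. The result is exactly $\Delta_G(y(v))$.

The mean of $|\Sigma-2\mathbf N|^2$ is at most $3\delta^2$, and the mean of $|\varepsilon(v)|^2$ on $G$ is at most $1/\theta_G$. Hence the left side differs from $\langle v\rangle_G$ by at most $C\delta$. The bound on $y(v)$ follows from $\sum_G\theta_G\Delta_G(y)^2=|y|_d^2$.

(3) Divide $P_{k+1}\setminus U_{k+1}$ into $M$ boxes of unit length. One of them, $D$, has $\|\varepsilon(v)\|_D\le M^{-1/2}$. Let $r$ be the rigid motion given by Korn's inequality on $D$. By the choice of $M$, $\|v-r\|_D\le\delta$.

On $D$, this $r$ differs from the Korn motion of $P_{k+1}$ by at most $C't^{1/2}$ in $H^1$. All norms on rigid motions are equivalent, so $r$ satisfies (4.6), and hence (4.7), with $k+1$ in place of $k$.

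For each box fix a smooth $\zeta(x_1)$ that increases from $0$ to $1$ across it, with $|\zeta'|\le2$. Put $\tilde\phi=(\chi_k-\zeta)r$. It vanishes to the left of $E_k$ and to the right of $D$, hence on $\Gamma_D$. We have

$$\varepsilon(\phi)=\zeta\varepsilon(v)+\zeta'\operatorname{sym}\big(\mathbf e_1\otimes(v-r)\big)+1_{E_k}w^{-1}\operatorname{sym}(\mathbf e_1\otimes r).$$

The second term has norm at most $2\delta$. By (4.5) and (4.7), the third is within $C\delta+C't^{1/4}$ of $y_{k+1}(v)1_{E_k}\mathcal E\mathbf i_{k+1}$.

Finally, choose $t$ so small that all the terms $C't^{1/4}$ and $C't^{1/2}$ are at most $\delta$. $\square$

### 4.4. Proof of Theorem 3

For each $\delta$ fix a body as in Lemma 3. In the finite element case we take the mesh so fine that two conditions hold.

- The discrete solution is within $\delta$ of the continuous one in $\|\cdot\|_{el}$.
- For every discrete $v$, the function $\phi$ of Lemma 3(3) has a discrete approximation $\phi_h$ with $\|\varepsilon(\phi-\phi_h)\|\le\delta\|\varepsilon(v)\|$.

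The first condition holds on fine meshes by Céa's lemma. For the second, $\tilde\phi$ lies in a fixed finite-dimensional space, and $\zeta v$ obeys the superapproximation estimate [20]

$$\|\zeta v-I_h(\zeta v)\|_{H^1}\le C_\zeta h\|v\|_{H^1},$$

where $I_h$ is Lagrange interpolation. Korn's inequality on the fixed body bounds $\|v\|_{H^1}$ by a multiple of $\|\varepsilon(v)\|$.

Below, $o(1)$ denotes a quantity tending to zero with $\delta$, uniformly over all regular runs and all such meshes.

*Step 1: each solve reaches one new block.* By Lemma 3(2), the normalized load is bounded independently of $\delta$. Hence (R1), (R2) and induction give $\|\varepsilon(v_j)\|+\|p_j\|\le C$ for $j\le n$. We claim that

$$\|\varepsilon(v_j)\|_{U_{j+1}}=o(1),\qquad y_k(v_j)=o(1)\quad(k\ge j+1). \tag{4.8}$$

Assume this for all smaller indices. Then $\|\Theta_j\|_{U_j}=o(1)$, so $\|p_j\|_{U_j}=o(1)$ by (R2). The set $E_j\subset U_j$ has fixed measure, and $|A_j-\bar A_j|\le\min\{2\Lambda,\omega(\Theta_j)\}$. Therefore

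$$\|A_j-\bar A_j\|_{E_j}=o(1). \tag{4.9}$$

Write $y=y(v_j)$. Test (4.1) with the function $\phi$ of Lemma 3(3) for $v=v_j$ and $k=j$, or with $\phi_h$ in the discrete case. Since $\phi$ vanishes on $P_1$ and outside $U_j$, the right side is $o(1)$. Thus

$$\int_\Omega\zeta A_j\varepsilon(v_j)\cdot\varepsilon(v_j)+y_{j+1}\int_{E_j}A_j\varepsilon(v_j)\cdot\mathcal E\mathbf i_{j+1}=o(1). \tag{4.10}$$

Let $\bar\mu\ge1/(2\Lambda)$ be the shear modulus of $\bar A_j$. By (4.9) and Lemma 3(2), the second integral equals, up to $o(1)$,

$$\begin{aligned}\bar\mu\sum_{G\subset E_j}\theta_G\Delta_G(\mathbf i_{j+1})\Delta_G(y)&=\bar\mu\Big[a_j(y_{j+1}-y_j)+\frac{a_j}{\lambda_j}(y_{j+1}+\lambda_jy_j)\Big]\\&=\bar\mu a_j\Big(1+\frac1{\lambda_j}\Big)y_{j+1}.\end{aligned}$$

The amplitude $y_j$ has cancelled. So (4.10) says that a sum of two nonnegative terms is $o(1)$. This gives $\|\varepsilon(v_j)\|_{U_{j+1}}=o(1)$ and $y_{j+1}=o(1)$. Lemma 3(2) on the weak ligaments in $U_{j+1}$ then gives $y_{k+1}-y_k=o(1)$ for $k\ge j+1$. This proves (4.8). In particular,

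$$y_{n+1}(u_n)=o(1). \tag{4.11}$$

*Step 2: the true solution.* Since $\mathbb C\xi\cdot\xi\ge4\xi_{13}^2$, every $\phi\in H_D^1(\Omega)^3$ satisfies

$$\sum_G\theta_G\langle\phi\rangle_G^2\le\|\phi\|_{el}^2. \tag{4.12}$$

Moreover,

$$\int_\Omega T(\mathcal Ey^*)\cdot\varepsilon(\phi)=\sum_G\theta_G\psi_G\Delta_G(y^*)\langle\phi\rangle_G .$$

By (4.4) and (4.12), replacing $\psi_G$ by $\bar\psi_G$ changes this sum by at most $\frac13(1-\alpha)\epsilon|y^*|_d\|\phi\|_{el}$. By Lemma 3(2) and (4.3), the new sum is $fy_1(\phi)+o(1)\|\phi\|_{el}$.

By Lemma 3(1), the residual of $\bar u=\mathcal Uy^*$ therefore has dual norm at most $\frac13(1-\alpha)\epsilon|y^*|_d+o(1)$. Strong monotonicity (3.1) yields

$$\|u^*-\bar u\|_{el}\le\frac\epsilon3|y^*|_d+o(1),\qquad\text{where}\quad\|\bar u\|_{el}=|y^*|_d+o(1).$$

By the first mesh condition, this also holds for the discrete solution.

*Step 3: the error.* By (4.12), Lemma 3(2), (4.11) and (4.3),

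$$\|u_n-\bar u\|_{el}\ge|y(u_n)-y^*|_d-o(1)\ge\frac{|y^*|_d}{\cosh n\tau}-o(1).$$

Hence

$$\frac{\|u_n-u^*\|_{el}}{\|u^*\|_{el}}\ge\frac{1/\cosh n\tau-\epsilon/3}{1+\epsilon/3}-o(1)\ge\frac1{\cosh n\tau}-\frac{2\epsilon}3-o(1).$$

Choosing $\delta$ small proves (4.2). $\square$

### 4.5. Iteration counts

By Theorem 3 and Proposition 1, $2q^n/(1+q^{2n})$ is exactly the smallest relative error that regular methods can guarantee after $n$ solves on all homogeneous bodies. Table 1 lists the resulting number of solves for a relative error of $10^{-10}$. It also shows the counts reported in [1, Table 1] for the unregularized strip-footing problem.

| $\alpha$ | $q$ | Optimal worst case | Newton [1] | QNVP-1 [1] | QNVP-2 [1] |
|---|---|---|---|---|---|
| 0.3 | 0.089 | 10 | 6 | 12 | 16 |
| 0.5 | 0.172 | 14 | 6 | 15 | 22 |
| 0.9 | 0.519 | 37 | 7 | 49 | 115 |

*Table 1: Numbers of linear solves. The counts from [1] use a residual stopping criterion and inexact solves, so the comparison is only indicative.*

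## 5. Conclusion

For every strongly monotone Lipschitz law, formula (2.5) gives the best convergence factor of pointwise variable preconditioning that is uniform in the trial space. Two ingredients attain it:

1. The preconditioner is compared with the secants of the law, rather than with its Jacobian. This removes smoothness and locality assumptions.
2. The preconditioners are averaged by (2.9). This preserves square-root acceleration however strongly they vary.

For von Mises plasticity with hardening, the fixed elastic matrix is already optimal in the worst case. Newton's method can also need of order $(1-\alpha)^{-1/2}$ solves per digit, even for a smoothed law and a homogeneous body. Its insensitivity to $\alpha$, observed in [1], therefore cannot hold uniformly over bodies.

These are worst-case results for exact linear solves, and the hard problems depend on $n$. They do not exclude eventual superlinear convergence on a fixed mesh. They also do not cover methods that work with the mesh geometry, such as nonlinear multigrid. We have not determined the optimal factor on one fixed domain, and the realization by three-dimensional bodies is proved only for the laws of Section 3.
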